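# How much can barrier amplification gain? Sharp bounds for stochastic gradient descent with sampled linear constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amplified barrier methods multiply the gradient of a sampled barrier term by an adaptive factor in order to return faster to the feasible set. We determine the worst-case gain. Consider $m$ uniformly sampled linear constraints with unit normals and Hoffman constant at most $H$ in dimension $d\ge3$, with $m$ and $H$ large. The objective is $L$-smooth, and its step-sizes are prescribed and smaller than $1/L$. At each iteration the method may choose, with full knowledge of the problem, any nondecreasing convex barrier and any factors in $[1,1+\Lambda]$. Reducing the mean squared distance to the feasible set by a factor $\varepsilon\le1/(mH^2)$ then takes order
$$\frac{mH^2}{1+\Lambda/m}\log\frac1\varepsilon$$
iterations if $\Lambda$ is at most a small multiple of $mH$, and order $m\log(1/\varepsilon)$ if $\Lambda\ge8mH$. An amplification that increases with the current violation falls under the case $\Lambda=0$, however strong it is. In this worst-case sense it gains only a constant over plain random projection. For $\Lambda=0$ and fixed $d$, the worst-case median recovery time has order $\min\{mH^2\log(1/\varepsilon),m^{d-1}\}$. The rules attaining these orders switch off the objective step, and those that beat projection use all the constraint data.

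**AMS subject classifications (2020):** Primary 90C15, 90C25; Secondary 65K05, 90C60.

**Keywords:** Linearly constrained optimization, Stochastic gradient descent, Barrier amplification, Hoffman constant, Lower bounds

## 1 Introduction

When a problem has very many linear constraints, stochastic gradient descent (SGD) can treat them as it treats data, by sampling one per iteration. Dimitrieski, Cao, and Ebenbauer [5] do this with a relaxed logarithmic barrier. Fillali, Addoune, and Zeghdane [7] multiply the sampled barrier gradient by a bounded factor that grows with the violation. They ask whether their linear rate is optimal, and they propose tuning the amplification online.

The natural benchmark is the relaxation method of Agmon [1] in the randomized form of Leventhal and Lewis [11]. Projecting onto the sampled half-space reduces the mean squared distance to the feasible set by a factor $\varepsilon$ in $mH^2\log(1/\varepsilon)$ iterations. Relaxed and greedier variants are analyzed in [4].

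The lower bounds known to us do not decide whether amplification can do better. Goffin [8] and Telgen [17] showed that the deterministic relaxation method is not polynomial in the input length. Long steps accelerate gradient descent [2], and their limits are studied in [10, 12] and, with noise, in [3]. Those limits concern schedules fixed before the hard instance is chosen. Classical oracle bounds [14] need a dimension that grows with the number of iterations. Moreover, no argument based on missing information can work here, since all constraints are seen after about $m\log m$ samples.

We give a geometric obstruction instead. It is one polytope that is hard for every admissible rule, including rules designed for that polytope. The results, under the assumptions of Section 2, are these.

- **Lower bound:** In $\mathbb R^3$, factors in $[1,1+\Lambda]$ improve the mean-square recovery time of random projection by at most $O(1+\Lambda/m)$ in the worst case, as long as $\Lambda\le cmH$ (Theorem 1). The rule of [7] is covered with $\Lambda=0$, under any online tuning of its amplification and barrier parameters.

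- **Matching construction:** Amplifying according to the violation at a look-ahead point attains this gain in every dimension. For $\Lambda\ge8mH$ it removes $H$ from the linear rate (Theorem 2 and Corollary 1).

- **Fixed step-size:** For $\Lambda\le m$ and step-sizes $\gamma\le c/(m\mu)$, both the contraction rate $\gamma\mu$ and the squared noise-ball radius $\gamma\sigma^2/\mu$ are optimal up to constants (Theorem 3).

- **Typical runs:** For $\Lambda=0$ and fixed $d$, the lower bound also holds with constant probability for up to order $m^{d-1}$ iterations, and this threshold is sharp (Theorem 4).

Section 2 defines the class of methods. Sections 3 and 4 prove the lower and upper bounds, Section 5 treats typical runs, and Section 6 concludes.

## 2 The class of methods

### 2.1 Problem formulation and assumptions

We consider
$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^nf_i(x)\quad\text{s.t.}\quad g_j(x)=a_j^Tx+b_j\le0,\qquad j=1,\dots,m.\tag{1}$$
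Let $\mathbb X$ be the feasible set, $P$ the projection onto it, and $x^*$ the solution. Put $\operatorname{dist}(x)=\|x-Px\|$ and $g=(g_1,\dots,g_m)$. Norms are Euclidean, and a subscript $+$ denotes the positive part.

**Assumption 1** (Objective). Each $f_i$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

**Assumption 2** (Constraints). The set $\mathbb X$ has nonempty interior, $\|a_j\|=1$ for all $j$, and $\operatorname{dist}(x)\le H\|g(x)_+\|$ for all $x$.

Such an $H$ always exists [9]. Unit normals ensure that our examples cannot be blamed on bad row scaling.

**Assumption 3** (Sampling). The indices $i_k$ and $j_k$ are uniform and independent of each other and of the past.

We write $\mathbb E_k$ for expectation given the indices drawn before iteration $k$. The letters $c,C$ denote positive absolute constants, and $c_d,C_d$ depend only on $d$.

### 2.2 Baseline algorithm: Amplified relaxed barrier

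The update of [7] is
$$x_{k+1}=x_k-\gamma_k\Big(\nabla f_{i_k}(x_k)+\big(1+\lambda\tanh (g_{j_k}(x_k)_+)\big)B'(g_{j_k}(x_k),\delta_k)\,a_{j_k}\Big),\tag{2}$$
where $B'(v,\delta)=-\delta/v$ for $v<-\delta$ and $B'(v,\delta)=2+v/\delta$ otherwise.

**Remark 1.** Theorem 1 of [7] asserts that (2) converges to the minimizer $x^*(\delta_\infty)$ of the unamplified barrier problem. This can fail when that point is infeasible. Take $d=m=n=1$, $f(x)=\frac12(x-3)^2$ and $g(x)=x$. Then $\bar x=x^*(\delta_\infty)=\delta_\infty/(1+\delta_\infty)$. If $x_k\to\bar x$, the direction in (2) tends to $\lambda\tanh(\bar x)(2+\bar x/\delta_\infty)>0$, which is impossible when $\sum\gamma_k=\infty$. We therefore measure distances to $\mathbb X$ and $x^*$, and we use no result of [7].

### 2.3 General amplification rules

A *rule in $\mathcal R_\Lambda$* is an iteration
$$x_{k+1}=x_k-\gamma_k\nabla f_{i_k}(x_k)-A_{k,j_k}\,\psi_k(g_{j_k}(x_k))\,a_{j_k}\tag{3}$$
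with the following ingredients:

- a deterministic schedule $\gamma_k\in[0,1/L)$;
- nondecreasing functions $\psi_k:\mathbb R\to[0,\infty)$;
- factors $A_{k,1},\dots,A_{k,m}\in[1,1+\Lambda]$.

All three may depend on the whole problem and on $x_0$. The last two may also depend arbitrarily on the indices drawn before iteration $k$. Thus $\psi_k$ is the slope of any nondecreasing convex barrier, with no limit on its size.

An amplification that is nondecreasing in the violation can be absorbed into $\psi_k$. In particular, (2) with $\gamma_k<1/L$ belongs to $\mathcal R_0$ for every $\lambda\ge0$, even if $\lambda$ and $\delta_k$ are retuned from the past at each iteration.

Fix $\varepsilon\in(0,1)$, a problem, a start $x_0\notin\mathbb X$, and a rule.

- The *mean-square recovery time* is the least $k$ with $\mathbb E\operatorname{dist}(x_k)^2\le\varepsilon\operatorname{dist}(x_0)^2$.
- The *median recovery time* is the least $N$ such that, with probability at least $1/2$, some $k\le N$ has $\operatorname{dist}(x_k)^2\le\varepsilon\operatorname{dist}(x_0)^2$.

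To obtain $N^*(\Lambda)$, minimize the first quantity over $\mathcal R_\Lambda$, and then take the supremum over all starts and all problems with parameters $d,m,H$. Define $T^*$ in the same way from the second quantity and $\mathcal R_0$.

Since $a_j^T(x-Px)\ge g_j(x)$, every $\alpha\ge0$ satisfies
$$\operatorname{dist}(x-\alpha a_j)^2\le\operatorname{dist}(x)^2-2\alpha g_j(x)+\alpha^2.\tag{4}$$
For plain projection ($\gamma_k=0$, $A_{k,j}=1$, $\psi_k(v)=v_+$), averaging over $j$ gives the bound of [11]:
$$\mathbb E\operatorname{dist}(x_k)^2\le\Big(1-\frac1{mH^2}\Big)^k\operatorname{dist}(x_0)^2.\tag{5}$$

## 3 Theoretical framework and lower bound

The example is a long, thin polytope, approached along its axis. A long step gains a little along the axis but throws the iterate far to the side. There the most violated constraints are typically ones that push it the wrong way along the axis, and this costs more than the step gained. Slow progress in narrow valleys is a classical theme [16]. The task here is to show that no choice of steps escapes it.

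### 3.1 The hard polytope

Fix $d\ge3$ and $s\ge1$, and set
$$\rho=\frac1H,\qquad\eta=\frac1{300},\qquad\tau=\frac1{20d^2},\qquad\kappa=50d^3s,\qquad\zeta=4800d^2\kappa\rho^2,\qquad\omega=\frac{d\zeta}m.$$
We assume $m\ge C_d$ and $H\ge C_ds$, with $C_d$ large enough that $\kappa^2\rho^2\le\eta$ and $\zeta\le\tau$. Then also $\rho\le1/(d(d+1))$.

Let $e_1,\dots,e_d$ be the standard basis, $\mathbf 1$ their sum, and $e_0=\mathbf 1/\sqrt d$. The unit vectors $u_j=\sqrt{d/(d-1)}\,(e_j-\mathbf 1/d)$ form a regular simplex in $e_0^\perp$. Choose unit vectors $v_{d+1},\dots,v_m\in e_0^\perp$ such that
$$\text{every }y\in e_0^\perp\text{ satisfies }v_l^Ty\ge(1-\eta)\|y\|\text{ for at least }pm\text{ indices }l.\tag{6}$$
Here $p\in(0,1)$ depends only on $d$. To obtain such vectors, cycle through a fixed $\eta/2$-net of the unit sphere of $e_0^\perp$, and perturb slightly to make them distinct.

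Define $g_j(x)=a_j^Tx-\rho$, where
$$a_j=\sqrt{1-\rho^2}\,u_j+\rho e_0\quad(j\le d),\qquad a_l=\sqrt{1-\kappa^2\rho^2}\,v_l-\kappa\rho e_0\quad(l>d).$$
We call the first $d$ constraints *top constraints* and the others *guards*. The objective is $f(x)=\frac\mu2\|x-\beta e_0\|^2$ with $\beta>1$, so that $n=1$ and $L=\mu$.

Write $x=y+ze_0$ with $y\perp e_0$. By (6), at least $pm$ guards satisfy
$$a_l^Tx\ge(1-2\eta)\|y\|-\kappa\rho z.\tag{7}$$

**Lemma 1** (Geometry). Assumption 2 holds, $\mathbb X$ lies in the unit ball, and $x^*=e_0$.

*Proof.* Let $G(x)=\max_ja_j^Tx$. We claim that $G(x)\ge\rho\|x\|$. For $z<0$ this follows from (7). For $z\ge0$ and $j\le d$, we have $a_j^Tx=\chi y_j+\rho z$, where $\chi=\sqrt{(1-\rho^2)d/(d-1)}\ge1$. The coordinates of $y$ sum to zero, so $\max_jy_j\ge\|y\|/(2d)\ge\rho\|y\|$. This proves the claim.

Hence $\mathbb X=\{G\le\rho\}$ lies in the unit ball. It contains $e_0$ and the ball of radius $\rho$, so $x^*=e_0$. If $G(x)>\rho$, then $\rho x/G(x)\in\mathbb X$, and
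$$\operatorname{dist}(x)\le\frac{\|x\|}{G(x)}(G(x)-\rho)\le H\max_jg_j(x).\qquad\square$$

### 3.2 Coordinates and Lyapunov function

Attach to $x$ the vector
$$w=\frac{\rho d}\chi\,y+z\mathbf 1,$$
and order its coordinates as $w_{(1)}\ge\dots\ge w_{(d)}$. Define
$$\Delta=w_{(1)}-w_{(2)},\qquad S=w_{(1)}-w_{(d)},\qquad D=(d+1)w_{(1)}-\sum_iw_i,\qquad V=D-2d\Delta.$$
The Lyapunov function is $V$. Since $D=z+(d+1)(w_{(1)}-z)$, we have
$$D\ge z,\qquad V\le D\le2\|x\|.\tag{8}$$
Both $D$ and $V$ are positively homogeneous, and adding $te_0$ to $x$ adds $t$ to each of them.

A *move of size $\alpha\ge0$ along $j$* replaces $x$ by $x-\frac{\alpha}{\rho d}a_j$. Primes denote values after a move. Direct substitution gives
$$w'=w-\alpha e_j\quad(j\le d),\qquad w'=w+\frac{\alpha\kappa}d\mathbf 1-\alpha\tilde v_j\quad(j>d),\tag{9}$$
where $\tilde v_j\perp\mathbf 1$ and $\|\tilde v_j\|\le1$.

Put $\theta_k=\gamma_k\mu\in[0,1)$. One iteration of (3) is a move from $x_k$ to a point $\tilde x_k$, followed by an objective step:
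$$x_{k+1}=(1-\theta_k)\tilde x_k+\theta_k\beta e_0,\qquad V(x_{k+1})=(1-\theta_k)V(\tilde x_k)+\theta_k\beta.\tag{10}$$
If $j$ is sampled, the size of the move is $\alpha_j=\rho d\,A_{k,j}\psi_k(g_j(x_k))/(1-\theta_k)$. The only property of these sizes that we need is
$$g_l(x_k)>g_j(x_k)\quad\Longrightarrow\quad\alpha_l\ge\frac{\alpha_j}{1+\Lambda}.\tag{11}$$

### 3.3 Bounding the Lyapunov recurrence

Call a top constraint $j$ *guarded* at $x$ if $g_l(x)>g_j(x)$ for at least $pm$ guards $l$.

**Lemma 2** (Unguarded positions). If a top constraint $j$ is not guarded, then one of the following holds:

1. $D\ge0$ and $S\le\zeta D/(4d)$;
2. $w_j$ is the unique largest coordinate, and $w_{(2)}-w_{(d)}\le\Delta/4$.

*Proof.* Some guard satisfying (7) has $a_l^Tx\le a_j^Tx$. Therefore
$$\sqrt{1-\rho^2}\,u_j^Ty\ge(1-2\eta)\|y\|-(\kappa+1)\rho z.$$
If $(\kappa+1)\rho z\ge\eta\|y\|$, then $D\ge z\ge0$ and $S\le2\rho d\|y\|\le1200\kappa d\rho^2z\le\zeta D/(4d)$.

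Otherwise $u_j^Ty>(1-3\eta)\|y\|$, so $\hat y=y/\|y\|$ satisfies $\|\hat y-u_j\|^2<1/50$. Any two coordinates of $\hat y-u_j$ then differ by at most $1/5$. The $j$th coordinate of $u_j$ exceeds the others by at least $1$, and the others are equal. Hence $\hat y_j$ exceeds the other coordinates of $\hat y$ by at least $4/5$, and those differ among themselves by at most $1/5$. This is case 2. $\square$

**Lemma 3** (One move). Consider a move of size $\alpha$.

(a) Along a guard, $D'\ge D+2s\alpha/\tau$ and $V'\ge V+2s\alpha/\tau$.

(b) Along a top constraint, $V'\ge V-3d\alpha$.

(c) Along an unguarded top constraint, $V'\ge V-\zeta V_+$, however large $\alpha$ is.

*Proof.* (a) By (9), $D'\ge D+\alpha(\kappa/d-d-1)$ and $\Delta'\le\Delta+2\alpha$. It remains to note that $\kappa/d-5d-1\ge40d^2s=2s/\tau$.

(b) Let $\ell=w_{(1)}-w'_{(1)}$. Then
$$0\le\ell\le\min\{\alpha,\Delta\},\qquad D'=D-(d+1)\ell+\alpha\ge D-d\ell.\tag{12}$$
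Together with $\Delta'\le\Delta+\alpha$, this proves (b).

(c) Suppose that case 1 of Lemma 2 holds. Then $V\ge D-2dS\ge D/2\ge0$. At least two coordinates are unchanged because $d\ge3$, so $\Delta'\le S$. By (12),
$$V'\ge D-d\Delta-2dS\ge V-\zeta D/2\ge(1-\zeta)V.$$
Suppose that case 2 holds. If $\alpha\le\Delta$, then $D'=D-d\alpha$ and $\Delta'=\Delta-\alpha$, so $V'\ge V$. If $\alpha>\Delta$, then $\Delta'\le w_{(2)}-w_{(3)}\le\Delta/4$, so $V'\ge D-d\Delta-d\Delta/2\ge V$. $\square$

**Lemma 4** (Mean drift). If $s\ge(1+\Lambda)/(pm)$, then every rule in $\mathcal R_\Lambda$ satisfies
$$\mathbb E_kV(\tilde x_k)\ge V(x_k)-\omega V(x_k)_+.$$

*Proof.* Let $J$ be the set of guarded top constraints at $x_k$. Apply (11) to the member of $J$ with the largest move. This gives
$$\sum_{l>d}\alpha_l\ge\frac{pm}{d(1+\Lambda)}\sum_{j\in J}\alpha_j.$$
By Lemma 3(a), the increments of $V$ over all guards sum to at least $40d\sum_{j\in J}\alpha_j$. By Lemma 3(b), this covers the losses over $J$. Each of the at most $d$ remaining indices has probability $1/m$ and loses at most $\zeta V(x_k)_+$. $\square$

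### 3.4 Main lower bound

**Theorem 1** (Limit of amplification). Let $d\ge3$, $m,H\ge C$, and $\varepsilon\le8^{-4}$. If $0\le\Lambda\le cmH$, then
$$N^*(\Lambda)\ge c\,\frac{mH^2}{1+\Lambda/m}\log\frac1\varepsilon.$$
For every $\Lambda\ge0$, we also have $N^*(\Lambda)\ge\frac m6\log\frac1\varepsilon$.

*Proof.* It suffices to treat $d=3$, since we can append coordinates that occur in no constraint and stay at zero. Take $s=(1+\Lambda/m)/p$. The hypotheses give $H\ge C_3s$, and $\omega$ is an absolute constant times $(1+\Lambda/m)/(mH^2)$.

**Step 1: A convex test function.** Fix $N$. For $0\le k\le N$, let
$$\phi_k(v)=\begin{cases}(1-\omega)^{N-k}v,&v\ge0,\\(1-\omega)^Nv,&v<0.\end{cases}$$
Each $\phi_k$ is convex and positively homogeneous, with slopes at least $(1-\omega)^N$. Moreover, $\phi_{k+1}(v-\omega v_+)=\phi_k(v)$. By (10), Jensen's inequality and Lemma 4,
$$\mathbb E\phi_{k+1}(V(x_{k+1}))\ge(1-\theta_k)\,\mathbb E\phi_k(V(x_k))+\theta_k(1-\omega)^N\beta.$$

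**Step 2: Solving the recurrence.** Let $x_0=Re_0$ with $R>0$. Since $\phi_N(V(x))\le2\|x\|$ by (8), induction gives
$$\mathbb E\|x_N\|\ge\frac12(1-\omega)^N\Big(\beta+(R-\beta)\prod_{k<N}(1-\theta_k)\Big).\tag{13}$$
Take $R=\beta=\varepsilon^{-1/2}$. Recovery at time $N$ implies $\mathbb E\operatorname{dist}(x_N)^2\le1$, and hence $\mathbb E\|x_N\|\le2$. Thus $(1-\omega)^N\le4\sqrt\varepsilon\le\varepsilon^{1/4}$, so $N\ge\log(1/\varepsilon)/(8\omega)$.

**Step 3: Arbitrary $\Lambda$.** Use the polytope with $s=1$, and start at $\beta e_0$. As long as only guards are sampled, $e_0^Tx_k\ge\beta$. Hence $\mathbb E\operatorname{dist}(x_k)^2\ge(1-3/m)^k\operatorname{dist}(x_0)^2$, which gives the second bound. $\square$

## 4 Convergence rate analysis: A look-ahead approach

To attain the lower bound, a rule must sometimes push harder on a less violated constraint. We achieve this by measuring the violation at a point other than the iterate.

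### 4.1 Two look-ahead rules

Both rules set $\gamma_k=0$ and do nothing at feasible points. Let $x=x_k\notin\mathbb X$, and write $q(\nu)=\sum_j\nu_ja_j$. Each rule computes a nonzero vector $\nu\ge0$ and uses the factors
$$A_{k,j}=1+\Lambda\frac{\nu_j}{\|\nu\|}.$$

**Rule I** (for $8m\le\Lambda\le8mH$). Put $t=\Lambda/(8m)\in[1,H]$. Let $\hat x$ attain the minimum in the Moreau envelope [13]
$$M(x)=\min_{x'}\big\{\|x-x'\|^2+t\|g(x')_+\|^2\big\}.$$
Set $\nu=t\,g(\hat x)_+$ and $\xi=\|\nu\|/(2\Lambda)$. Optimality of $\hat x$ gives $x-\hat x=q(\nu)$, so $\nu\neq0$. Let $\psi_k(v)=\xi$ for $v\ge-\|q(\nu)\|$, and $\psi_k(v)=0$ otherwise.

**Rule II** (for $\Lambda\ge8mH$). Let $\nu$ attain the minimum in
$$U(x)=\min_{\nu\ge0}\big\{\operatorname{dist}(x-q(\nu))^2+\|\nu\|^2/H^2\big\},$$
and let $\psi_k$ be the constant $\xi=\|\nu\|/\Lambda$. The proof below shows that $\nu\ne0$.

These rules need all the constraint data, and they also amplify some satisfied constraints. Their role is to show that Theorem 1 cannot be improved.

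### 4.2 Main convergence result

**Theorem 2** (Look-ahead amplification). Under Assumptions 2 and 3, in every dimension, Rule I satisfies
$$\mathbb E\operatorname{dist}(x_k)^2\le2t\Big(1-\frac t{32mH^2}\Big)^k\operatorname{dist}(x_0)^2,$$
and Rule II satisfies
$$\mathbb E\operatorname{dist}(x_k)^2\le(1+mH^2)\Big(1-\frac1{4m}\Big)^k\operatorname{dist}(x_0)^2.$$

*Proof.* **Step 1: A Lyapunov function for Rule I.** Define
$$W=\operatorname{dist}^2+t(\operatorname{dist}^2-M).$$
Since $0\le M\le\operatorname{dist}^2$, we have $\operatorname{dist}^2\le W\le2t\operatorname{dist}^2$.

For $\nu'\ge0$ we have $t\|g_+\|^2\ge2\nu'^Tg-\|\nu'\|^2/t$. Inserting this into the definition of $M$ and minimizing gives, at any point $x'$,
$$M(x')\ge2\nu'^Tg(x')-\|q(\nu')\|^2-\|\nu'\|^2/t.\tag{14}$$
Equality holds at $(x',\nu')=(x,\nu)$.

**Step 2: One sample.** Write $q=q(\nu)$ and $I=\{j:g_j(x)\ge-\|q\|\}$. If $\nu_j>0$, then $g_j(\hat x)>0$, so $j\in I$. An index outside $I$ causes no step. An index $j\in I$ gives $x'=x-\alpha a_j$, with $\alpha=h+\xi$ and $h=\nu_j/2$.

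Apply (14) with the $j$th entry of $\nu$ halved. Expanding gives
$$M(x')-M(x)\ge-2hg_j(x)-2\xi a_j^Tq+2h\alpha-h^2+\frac{3\nu_j^2}{4t}.$$
By (4), the increment of $\operatorname{dist}^2-M$ is therefore at most
$$-2\xi g_j(x)+2\xi a_j^Tq+\xi^2-\frac{3\nu_j^2}{4t}\le4\xi\|q\|+\xi^2-\frac{3\nu_j^2}{4t}.$$
Again by (4), the increment of $\operatorname{dist}^2$ is at most $-\nu_jg_j(x)+2\xi\|q\|+\nu_j^2/2+2\xi^2$. Hence
$$W(x')-W(x)\le-\nu_jg_j(x)-\frac{\nu_j^2}4+6t\xi\|q\|+3t\xi^2.$$

**Step 3: Averaging.** We have $\nu^Tg(x)=\nu^Tg(\hat x)+\|q\|^2\ge\|q\|^2$ and $\xi=\|\nu\|/(16mt)$. The increments over $j\in I$ thus sum to at most
$$-\|q\|^2-\frac14\|\nu\|^2+\frac38\|\nu\|\|q\|+\frac3{256}\|\nu\|^2\le-\frac18\big(\|q\|^2+\|\nu\|^2\big).$$
Assumption 2 at $\hat x$, together with $t\le H$, gives
$$\operatorname{dist}(x)^2\le\Big(\|q\|+\frac Ht\|\nu\|\Big)^2\le\frac{2H^2}{t^2}\big(\|q\|^2+\|\nu\|^2\big).$$
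The expected decrease of $W$ is therefore at least
$$\frac{t^2}{16mH^2}\operatorname{dist}(x)^2\ge\frac t{32mH^2}W(x).$$
This proves the first bound.

**Step 4: Rule II.** Let $\hat x=x-q(\nu)$ and $r=\hat x-P\hat x$. Optimality of $\nu$ gives $\nu_j/H^2\ge a_j^Tr\ge g_j(\hat x)$. By Assumption 2, $\|r\|\le\|\nu\|/H$. Hence $\nu\ne0$ and $U(x)\le2\|\nu\|^2/H^2$.

Sampling $j$ gives $x'=x-(\nu_j+\xi)a_j$. To bound $U(x')$, use $\nu$ with its $j$th entry set to zero:
$$U(x')\le(\|r\|+\xi)^2+\frac{\|\nu\|^2-\nu_j^2}{H^2}.$$
Since $\xi\le\|\nu\|/(8mH)$, averaging yields
$$\mathbb E_kU(x')\le U(x)-\frac{\|\nu\|^2}{2mH^2}\le\Big(1-\frac1{4m}\Big)U(x).$$
Finally, $U(x)\le\operatorname{dist}(x)^2\le(\|r\|+\sqrt m\|\nu\|)^2\le(1+mH^2)U(x)$. $\square$

**Corollary 1** (Sharp recovery time). Let $d\ge3$, $m,H\ge C$, and $\varepsilon\le1/(mH^2)$. Then, up to absolute constants,
$$N^*(\Lambda)\asymp\begin{cases}mH^2\log(1/\varepsilon),&0\le\Lambda\le m,\\[1mm] \dfrac{m^2H^2}\Lambda\log(1/\varepsilon),&m\le\Lambda\le cmH,\\[2mm] m\log(1/\varepsilon),&\Lambda\ge8mH.\end{cases}$$

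*Proof.* The lower bounds are Theorem 1. For the upper bounds, use (5) if $\Lambda\le8m$ and Theorem 2 otherwise. Both prefactors in Theorem 2 are at most $2/\varepsilon$. $\square$

The last transition is abrupt. Between $cmH$ and $8mH$, the bound $\Lambda$ changes by a constant factor, while the recovery time falls by a factor of order $H$.

### 4.3 Optimality of the fixed step-size bound

Theorem 2 of [7] has the form of a linear rate $1-\gamma\mu$ plus a noise ball proportional to $\gamma/\mu$. We show that a bound of this form holds for the distance to $x^*$, and that both of its terms are needed. Let $\nu^*$ be a Lagrange multiplier of (1), and put
$$\sigma^2=\frac1n\sum_i\|\nabla f_i(x^*)\|^2+m\|\nu^*\|^2.$$

**Theorem 3** (Fixed step-size). Let $\gamma_k=\gamma>0$ for all $k$.

(a) Under Assumptions 1–3, if $\gamma\le1/(4L)$, then the rule with $A_{k,j}=1$ and $\psi_k(v)=v_+/2$ satisfies
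$$\mathbb E\|x_k-x^*\|^2\le(1-\gamma\mu)^k\|x_0-x^*\|^2+\frac{4\gamma\sigma^2}\mu.$$

(b) If $m\ge C$ and $\gamma\mu\le c/m$, there is a problem in $\mathbb R^3$ with $L=\mu$ on which every rule in $\mathcal R_m$, from every start, satisfies
$$\limsup_{k\to\infty}\mathbb E\|x_k-x^*\|^2\ge c\,\frac{\gamma\sigma^2}\mu.$$
On the same problem there are arbitrarily distant starts from which every such rule satisfies, for all $k$,
$$\mathbb E\|x_k-x^*\|\ge\tfrac12(1-\gamma\mu)^{2k}\|x_0-x^*\|-\sqrt{\gamma\sigma^2/\mu}.$$

*Proof.* Part (a) is a standard penalty estimate in the spirit of [6]. It is proved in Appendix B.

For (b), take $d=3$, $s=2/p$ and $\beta=8$. Then $\omega=C_0/(mH^2)$ for an absolute constant $C_0\ge1$. Choose $H$ so that $\omega=\theta:=\gamma\mu$. This is admissible when $\theta\le c/m$. The multiplier equals $7\mu H/3$ on each top constraint and zero elsewhere, so
$$1\le\gamma\sigma^2/\mu=49(\theta+C_0/3)\le C.$$
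By (10) and Lemma 4,
$$\mathbb EV(x_{k+1})\ge(1-\theta)\,\mathbb EV(x_k)+\theta\big(\beta-\mathbb E[V(x_k)_+]\big).$$
If $\bar V=\limsup_k\mathbb E[V(x_k)_+]$ is finite, it follows that $\bar V\ge\liminf_k\mathbb EV(x_k)\ge\beta-\bar V$. In all cases, then, $\bar V\ge4$. By (8), $\limsup_k\mathbb E\|x_k\|\ge2$. Since $\|x^*\|=1$, the first claim follows. The second follows from (13) with any $R\ge1$. $\square$

## 5 Robustness of the lower bound: Typical runs

A mean-square lower bound could be caused by rare, very large excursions. For $\mathcal R_0$ we determine how long the lower bound also describes a typical run.

### 5.1 A second Lyapunov function

Use the polytope of Section 3 with $s=1$. Put $K=pm/(12d)$, and take $m$ large enough that $\tau K\ge2$. Call a point *regular* if $D>0$ and $\Delta\le2\tau D$. Whenever $D>0$, define
$$h_i=w_{(1)}-w_i,\qquad r_i=(h_i/D-\tau)_+,\qquad\Phi=\prod_{i=1}^d(1+Kr_i).$$
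If $D>0$ and the point is not regular, then $d-1$ of the $r_i$ exceed $\tau$, so $\Phi>(\tau K)^{d-1}$.

**Lemma 5** (Moves from a regular point). Consider a move of size $\alpha$ from a regular point, and put $b=\min\{1,\alpha/(\tau D)\}$. Then $V>0$, $D'>0$, and the following hold.

(a) Along a guard, $\Phi'-1\le(1-b/2)(\Phi-1)$ and $V'\ge\exp(b)V$.

(b) Along a top constraint, $\Phi'\le(1+3Kb)\Phi$. If the new point is regular, then $V'\ge\exp(-12d\tau b)V$.

(c) Along an unguarded top constraint, $\Phi'\le\Phi+K$.

The proof is in Appendix A.

### 5.2 Main result in probability

**Theorem 4** (Median recovery time). Let $d\ge3$, $m,H\ge C_d$, and $\varepsilon\le8^{-4}$. Then, up to constants depending only on $d$,
$$T^*\asymp\min\Big\{mH^2\log\frac1\varepsilon,\ m^{d-1}\Big\}.$$

*Proof.* For the lower bound, take $\beta=\varepsilon^{-1/2}$ and $x_0=\beta e_0$. This point is regular and has $\Phi=1$.

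**Step 1: Recording lucky moves.** We use a cumulative sum in the manner of Page [15]. Let $Y_0=0$. With $b$ as in Lemma 5, set
$$Y_{k+1}=\begin{cases}Y_k+b&\text{after a guarded top move},\\(Y_k-b)_+&\text{after a guard move},\\Y_k&\text{after an unguarded top move}.\end{cases}$$
Let $\Psi_0=1$ and $\Psi_{k+1}=\Phi(\tilde x_k)+K^{Y_{k+1}}-1$. Stop at the first time $k^*$ with $\Psi_{k^*}\ge(\tau K)^{d-1}$.

The objective step (10) keeps $D$ positive and increases no ratio $h_i/D$. Hence, for $k<k^*$, the point $x_k$ is regular, $Y_k\le d-1$, and $\Psi:=\Phi(x_k)+K^{Y_k}-1\le\Psi_k$.

**Step 2: Early stopping is unlikely.** For $b\in[0,1]$ we have $K^b\le1+Kb$ and $K^{-b}\le1-b/2$. With Lemma 5, this bounds $\Psi_{k+1}-\Psi$ in the three cases above by
$$6Kb\Psi,\qquad-\tfrac b2(\Psi-1),\qquad K,$$
respectively. Write $b(j)$ for the value of $b$ when $j$ is sampled, and $J$ for the set of guarded top constraints. By (11) with $\Lambda=0$,
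$$\sum_{l>d}b(l)\ge\frac{pm}d\sum_{j\in J}b(j)=12K\sum_{j\in J}b(j).$$
The increments over all $m$ indices therefore sum to at most $6Kd\le m$. Thus $\mathbb E_k\Psi_{k+1}\le\Psi_k+1$ for $k<k^*$. Markov's inequality for the stopped process gives
$$\mathbb P(k^*\le N)\le\frac{N+1}{(\tau K)^{d-1}}.$$

**Step 3: Progress before stopping is slow.** Put $\hat V_k=\exp(12d\tau Y_k)V(x_k)$, and let $k+1<k^*$. Lemmas 3(c) and 5, together with (10), give $\hat V_{k+1}\ge\min\{(1-\zeta)\hat V_k,\beta\}$ after a top move. After a guard move they give $\hat V_{k+1}\ge\min\{\hat V_k,\beta\}$.

Let $n_N$ be the number of top constraints among the first $N$ samples. Since $\exp(12d\tau(d-1))\le2$, on the event $k^*>N$ we obtain from (8) that
$$\|x_k\|\ge\tfrac14(1-\zeta)^{n_N}\beta\qquad\text{for all }k\le N.$$
Recovery requires $\|x_k\|\le2$. On this event it therefore requires $(1-\zeta)^{n_N}\le8\sqrt\varepsilon\le\varepsilon^{1/4}$, and so $n_N\ge\log(1/\varepsilon)/(8\zeta)$. As $\mathbb En_N=Nd/m$,
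$$\mathbb P(\text{recovery by time }N)\le\frac{N+1}{(\tau K)^{d-1}}+\frac{8\omega N}{\log(1/\varepsilon)}.$$
This proves the lower bound.

**Step 4: Matching rules.** Markov's inequality and (5) give $T^*\le\lceil mH^2\log(2/\varepsilon)\rceil$. It remains to find a rule that reaches any $\mathbb X$ in $O_d(m^{d-1})$ iterations. Set $\gamma_k=0$ and proceed in trials.

At an infeasible point $x$, let $\bar x=Px$. By Carathéodory's theorem for cones,
$$x-\bar x=\sum_{i=1}^{r}\nu_ia_{l_i},\qquad 1\le r\le d,\quad\nu_i>0,\quad g_{l_i}(\bar x)=0.$$
For $i=1,\dots,r-1$, use the constant function $\psi\equiv\nu_i$. If the sampled index is not $l_i$, start a new trial from the resulting point, or stop if that point is feasible. A trial lasts at most $d-1$ iterations and succeeds with probability at least $m^{-(d-1)}$.

After a success the iterate is $\bar x+\nu_ra_{l_r}$. There every constraint satisfies $g_j\le\nu_r$. Equality holds for $j=l_r$, and it can hold only if $a_j=a_{l_r}$. Now use $\psi(v)=\nu_r$ for $v\ge\nu_r$, and $\psi(v)=0$ otherwise. The iterate waits at most $m$ iterations on average and then moves exactly to $\bar x$.

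The expected total time is at most $(d-1)m^{d-1}+m\le dm^{d-1}$. Hence $T^*\le2dm^{d-1}$. $\square$

The rule in Step 4 does not contradict Theorem 1. Its failed trials can throw the iterate very far, so its mean squared error stays large even though it terminates almost surely.

## 6 Conclusion

For uniformly sampled constraints with unit normals, we have determined the worst-case value of barrier amplification.

1. **Amplification by the current violation:** No such rule, however it is tuned, improves the order $mH^2\log(1/\varepsilon)$ of plain projection in mean square. In fixed dimension, the same holds for the median until this quantity reaches order $m^{d-1}$.

2. **General bounded amplification:** Factors of order $m$ are needed before the order improves. The gain is then proportional to $\Lambda/m$, until the dependence of the rate on $H$ disappears at $\Lambda\asymp mH$.

These are worst-case statements, and the constants are large and not optimized. They do not conflict with the gains reported in [7] on particular problems over a particular tuning of the baseline.

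### Future work

- **Efficient look-ahead:** Can the rate of Rule I be reached with $O(d)$ work per iteration?
- **Median time for large factors:** Theorem 4 is sharp for $\Lambda=0$. Its counterpart for general $\Lambda$ is open.
- **Other updates:** Momentum, averaged outputs, and sampling based on past violations lie outside the class (3) and are not covered by our bounds.

## A Proof of Lemma 5

At a regular point, $D/2\le(1-4d\tau)D\le V\le D$.

**Part (a).** By Lemma 3(a), $D'\ge D+2\alpha/\tau\ge(1+2b)D$. By (9), $h_i'\le h_i+2\alpha$, so $h_i'-\tau D'\le h_i-\tau D$. Hence $r_i'\le r_i/(1+2b)\le(1-b/2)r_i$. The bound on $\Phi'$ follows because $\Phi-1$ is a polynomial in the $r_i$ with nonnegative coefficients and no constant term. Also, $V'\ge V+2bD\ge(1+2b)V\ge\exp(b)V$.

**Part (b).** Let $j$ be the sampled index. In (12) we have $\ell\le\min\{\alpha,2\tau D\}\le2\tau bD$. Therefore
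$$D'\ge(1-2d\tau b)D,\qquad D'\ge D/2+\alpha.\tag{15}$$
It follows that $(D/D')^d\le(1-b/10)^{-1}\le1+b$ and $\alpha/D'\le b$.

For $i\ne j$ we have $h_i'=h_i-\ell$, while $h_j'=h_j-\ell+\alpha$. Since $(d+1)\tau\le1$, formula (12) gives $h_i'-\tau D'\le h_i-\tau D$ for $i\neq j$, and $h_j'-\tau D'\le h_j-\tau D+\alpha$. Thus
$$r_i'\le r_i\frac D{D'}\quad(i\ne j),\qquad r_j'\le r_j\frac D{D'}+b.\tag{16}$$
Consequently $\Phi'\le(1+b)(1+Kb)\Phi\le(1+3Kb)\Phi$.

If $b<1$, Lemma 3(b) gives $V'\ge V-3d\tau bD\ge(1-6d\tau b)V$. If $b=1$ and the new point is regular, (15) gives $V'\ge(1-4d\tau)D'\ge(1-6d\tau)V$. In both cases $V'\ge\exp(-12d\tau b)V$.

**Part (c).** Suppose that case 1 of Lemma 2 holds, or that case 2 holds with $\alpha>\Delta$. Then $r_j=0$, and $h_i'\le\tau D/2\le\tau D'$ for all $i\ne j$. By (16), $\Phi'\le1+K$.

In case 2 with $\alpha\le\Delta$, we have $h_j'=0$. For $i\neq j$ we have $dh_i\le\frac54d\Delta\le D$, so
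$$\frac{h_i'}{D'}=\frac{h_i-\alpha}{D-d\alpha}\le\frac{h_i}D.$$
Hence $\Phi'\le\Phi$. $\square$

## B Proof of Theorem 3(a)

Write $x=x_k$ and $\Gamma=(\nabla f(x)-\nabla f(x^*))^T(x-x^*)$, so that $\Gamma\ge\mu\|x-x^*\|^2$. Expanding the square and using $a_j^T(x-x^*)\ge g_j(x)$ gives
$$\mathbb E_k\|x_{k+1}-x^*\|^2\le\|x-x^*\|^2-2\gamma\nabla f(x)^T(x-x^*)+2\gamma^2\,\mathbb E_k\|\nabla f_{i_k}(x)\|^2-\frac{\|g(x)_+\|^2}{2m}.$$
Cocoercivity of the gradients $\nabla f_i$ gives
$$\mathbb E_k\|\nabla f_{i_k}(x)\|^2\le2L\Gamma+\frac2n\sum_i\|\nabla f_i(x^*)\|^2.$$
The optimality conditions of (1) give
$$-2\gamma\nabla f(x^*)^T(x-x^*)=2\gamma\,\nu^{*T}g(x)\le\frac{\|g(x)_+\|^2}{2m}+2\gamma^2m\|\nu^*\|^2.$$
Since $2\gamma-4\gamma^2L\ge\gamma$, these estimates combine to
$$\mathbb E_k\|x_{k+1}-x^*\|^2\le(1-\gamma\mu)\|x-x^*\|^2+4\gamma^2\sigma^2.$$
Iterating proves the claim. $\square$
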